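# A Short Proof of a Corrected Competitive Ratio for Volume-discounting Brokerage via Worker Counting

Claude

*Autonomous unpublished manuscript*

**Abstract**—The online algorithm *mlBroker* of Li, Zhou, Jiao, Wu, Deng and Li places geo-distributed machine learning jobs under volume discounts. Their main theorem asserts polynomial running time and a competitive ratio $r_1r_2$. We show that the ratio is false as printed: it depends on the unit of money, and it can be smaller than 1. We prove the theorem after two repairs. Ties in the fractional step are broken by discarding surplus workers, and prices are quoted in a sufficiently small unit. Neither repair can be omitted. We assume positive data volumes, positive worker prices, nonzero resource demands of at least one unit, and valid big-$M$ constants. The proof counts workers and uses neither duality nor probability. It also yields a bound that is valid in every unit of money, holds for every random outcome, and is tight up to an absolute constant on an explicit family of instances.

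**Index Terms**—Geo-distributed Machine Learning; Online Placement; Volume Discounts; Competitive Analysis

## 1 Introduction

A geo-distributed machine learning (ML) job trains a model on data arriving at several data centers (DCs). It needs workers to process the data and a parameter server (PS) to combine their updates. A broker serving many jobs can pool their demands to earn volume discounts, but it must place the jobs without knowing future data volumes.

Li *et al.* [1] propose *mlBroker* for this task. In each time slot it solves a regularized convex program and rounds the solution. Their main result [1, Theorem 5] states that it runs in polynomial time per slot and has competitive ratio $r_1r_2$, where

$$r_1=2+(1+\epsilon)\ln(1+1/\epsilon),\qquad r_2=\varrho_1+\varrho_2+\varrho_3+\varrho_4 .$$

Here $\epsilon>0$ is a parameter of the algorithm, and the $\varrho_j$ are instance parameters recalled in Sec. 3.3. Their argument obtains $r_1$ from a dual program and its Karush–Kuhn–Tucker conditions, and $r_2$ from the expected cost of rounding.

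We ask: *in what form is this guarantee true, and how little is needed to prove it?* Our answers hold under the assumptions of Sec. 3.3: positive data volumes and worker prices, nonzero resource demands of at least one unit, and valid big-$M$ constants.

*First*, the literal statement cannot be proved. There are instances with $r_1r_2<1$ (Proposition 1). Independently, the convex program can have optimal solutions that keep arbitrarily many idle workers (Proposition 2). What we prove is therefore a corrected statement.

*Second*, we give a short proof of that statement (Theorem 1). If ties are broken by discarding surplus workers, every run of *mlBroker* costs at most $r^*$ times the offline optimum, for an explicit $r^*$ that does not depend on the unit of money. When prices are quoted in a sufficiently small unit, $r^*\le 3r_2<r_1r_2$, which is the printed formula. Every instance can be expressed in such a unit without changing the algorithm's decisions.

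*Last*, we show that $r^*$ is attained up to an absolute constant on a family of instances, and that no term in our condition on the unit can be deleted (Proposition 3).

Sec. 2 discusses earlier work and Sec. 3 states the model. Secs. 4 and 5 contain the whole proof. Sec. 6 gives the worst-case instances, and Sec. 7 concludes.

## 2 Related Work

**Regularization and Dependent Rounding.** The model, the algorithm and the parameters $\varrho_j$ are from [1]. The regularization method is due to Buchbinder *et al.* [2]. The rounding belongs to the line of pipage rounding [3] and dependent rounding [4]. Jiao *et al.* [5] combine regularization with pairwise rounding for cloudlet control. Our proof uses no performance guarantee from these papers. We know of no earlier correction or alternative proof of [1, Theorem 5].

**Charging to the Operating Cost.** The closest earlier arguments are the rounding analyses of Jia *et al.* [6] and of [1, Theorem 4]. Jia *et al.* bound deployment and transfer costs through their worst ratios to the operating cost. Li *et al.* charge each cost to provisioned processing capacity. We borrow this charging idea. Both papers combine it with a competitive analysis of the regularized program. We compare the required capacity directly with the offline optimum, which makes that analysis unnecessary.

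**Simple Algorithms with Switching Costs.** Lin *et al.* [7] and Zhang *et al.* [8] show that an algorithm can ignore switching costs and remain competitive when operating costs grow fast enough. Our argument is in a similar spirit but does not use their results.

## 3 Models and Formulation

### 3.1 Broker Model and Notation

There are $R$ DCs, $K$ resource types and $T$ time slots. The set of jobs active in slot $t$ is $I_t$. At the start of the slot, job $i\in I_t$ reveals its data volume $D_i^r(t)$ at each DC $r$.

A worker of job $i$ processes up to $P_i$ units of data per slot and exchanges $B_i$ units with the job's single PS. A worker uses $n_{i,k}$ units of resource $k$, and the PS uses $m_{i,k}$. Define the number of workers a job needs, and the total required capacity, by

$$\varpi_{it}=\Big\lceil \sum_r D_i^r(t)/P_i\Big\rceil,\qquad W=\sum_t\sum_{i\in I_t}P_i\varpi_{it}.$$

We omit $i$ and $t$ when they are fixed. Each job has the following variables in each slot.

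| Variable | Meaning |
|---|---|
| $y^r$ | number of workers in DC $r$ |
| $s^r$ | indicator that the PS is in DC $r$ |
| $q^{rr'}$ | data sent from $r$ to $r'$ |
| $g^{rr'}$ | connections from workers in $r$ to the PS in $r'$ |
| $v^r$, $z^r$ | indicators that the job is present, or newly present, in $r$ |

### 3.2 Cost Structure

Sending a unit of data from $r$ to $r'$ costs $d^{rr'}\ge0$, with $d^{rr}=0$. Deploying job $i$ in a new DC costs $c_i\ge0$. The load on resource $k$ in DC $r$ is $h_k^r=\sum_{i\in I_t}(n_{i,k}y_i^r+m_{i,k}s_i^r)$, and its price is given by

$$F_k^r(h)=\min\{a_k^rh,\; b_k^rh+e_k^r\}.$$

Here $0\le b_k^r<a_k^r$ and $e_k^r=(a_k^r-b_k^r)l_k^r$, where $l_k^r\ge0$ is the discount threshold. A variable $x_k^r$ stands for this price. The transfer, rental, deployment and communication costs of a slot are

$$C_1=\sum_{i,r,r'}d^{rr'}q_i^{rr'},\quad C_2=\sum_{r,k}x_k^r,\quad C_3=\sum_{i,r}c_iz_i^r,\quad C_4=\sum_{i,r,r'}d^{rr'}B_ig_i^{rr'}.$$

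### 3.3 Cost Minimization Problem

The offline optimum OPT is the minimum of $\sum_t(C_1+C_2+C_3+C_4)$ subject to the following constraints, for all indices:

$$\sum_{r'}q^{rr'}=D^r,\qquad \sum_{r'}q^{r'r}\le Py^r, \tag{1a}$$

$$\sum_r s^r=1, \tag{1b}$$

$$\sum_{r'}g^{rr'}=y^r,\qquad \sum_{r'}g^{r'r}\ge\varpi s^r, \tag{1c}$$

$$Uv^r\ge y^r+s^r, \tag{1d}$$

$$x_k^r\ge a_k^rh_k^r-Mu^1_{k,r},\qquad x_k^r\ge b_k^rh_k^r+e_k^r-Mu^2_{k,r},\qquad u^1_{k,r}+u^2_{k,r}=1, \tag{1e}$$

$$z^r(t)\ge v^r(t)-v^r(t-1). \tag{1f}$$

All variables are nonnegative, $y,g$ are integers, and $s,u,v,z$ are binary. Before a job arrives, its $v$ is zero. This is program (8) of [1].

**Parameters.** Let $\Delta=\max d^{rr'}$, $\gamma=\max_iB_i/P_i$ and $\lambda=\max_{t,i,r}P_i(R+1)/D_i^r(t)$, where maxima over $t,i$ range over $i\in I_t$. The parameters of [1] are

$$\varrho_1=(1+\lambda)\Delta,\qquad \varrho_2=\min_{p\in\{a,\;b+e\}}\ \max_{t,i,r,k}\frac{p_k^r\big((1+\lambda)n_{i,k}+m_{i,k}/\varpi_{it}\big)}{P_i},$$

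$$\varrho_3=\max_{t,i}\frac{(2+\lambda)c_i}{P_i\varpi_{it}},\qquad \varrho_4=(1+\lambda)\gamma .$$

We add one parameter, the lowest price of a unit of processing capacity:

$$\beta=\min_{i,r}\frac1{P_i}\sum_k b_k^rn_{i,k}.$$

**Assumptions.** The following hold throughout.

- **(A1)** Active jobs have $D_i^r(t)>0$. Otherwise $\lambda$ is not finite.
- **(A2)** No worker is free, that is, $\beta>0$.
- **(A3)** Every nonzero $n_{i,k}$ and $m_{i,k}$ is at least 1. This gives $e_k^r\le e_k^rh_k^r$ for the nonzero loads of an integral placement, an inequality also assumed for [1, (16c)].
- **(A4)** The constants $U$ and $M$ are valid upper bounds for all placements with $y_i^r(t)\le\varpi_{it}$. That is, $U\ge\varpi_{it}+1$, and $M\ge|b_k^rh_k^r+e_k^r-a_k^rh_k^r|$ for these placements.

### 3.4 Proof Idea

Every feasible solution gives a job at least $\varpi$ workers, so $\mathrm{OPT}\ge\beta W$. Once surplus workers are discarded, *mlBroker* gives the job at most $2\varpi+R$ workers. Each of its four costs is therefore at most an explicit multiple of $W$, wherever those workers are placed.

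## 4 The Online Fractional Algorithm

### 4.1 The One-shot Problem

Let $\sigma=\ln(1+1/\epsilon)$, and let $\hat v$ be the fractional value of $v$ from the previous slot. In slot $t$, *mlBroker* minimizes

$$C_1+C_2+C_4+\sum_{i,r}\frac{c_i}{\sigma}\Big((v_i^r+\epsilon)\ln\frac{v_i^r+\epsilon}{\hat v_i^r+\epsilon}-v_i^r\Big) \tag{2}$$

over nonnegative real variables satisfying (1a)–(1e). The program is feasible, since each job can place its PS and $\varpi$ workers in DC 1.

As in [1], we treat the solution of (2), and of linear programs, as polynomial-time calls to an interior point method [9]. Our upper bound uses only the feasibility of the returned point, so the optimization accuracy does not affect it.

### 4.2 Breaking Ties

Program (2) may have many optima, and [1] does not choose among them. We choose by *trimming* each job as follows.

1. For each $r$, scale column $r$ of $g$ down so that $\sum_{r'}g^{r'r}=\varpi s^r$.
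2. Reset $y^r:=\max\{\sum_{r'}q^{r'r}/P,\ \sum_{r'}g^{rr'}\}$.
3. Increase $g^{rr}$ until row $r$ of $g$ sums to $y^r$.

**Lemma 1.** *Trimming preserves feasibility and does not increase (2). In particular, it maps optima to optima. Afterwards $y^r\le\varpi$ for all $r$, and $\varpi\le\sum_ry^r\le2\varpi$.*

*Proof.* By (1a) and (1c), both entries of the maximum are at most the old $y^r$. So $y$ does not increase, and (1d) and (1e) still hold. Constraints (1a)–(1c) hold by construction. The only variables that increase are the $g^{rr}$, which cost nothing.

Summed over $r$, the first entries of the maximum give $\sum_rD^r/P\le\varpi$, and the second entries give $\varpi\sum_rs^r=\varpi$. The bounds on $y$ follow. □

## 5 The Dependent Rounding Algorithm

### 5.1 The Rounding Step

*Pairwise rounding* of a weighted vector picks two fractional coordinates and moves them in opposite directions, preserving their weighted sum, until one becomes an integer. The direction is random. This is repeated, and a last remaining fractional coordinate is rounded up. We also round up coordinates of weight zero. The probabilities play no role in our proof.

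Given the fractional solution $(\tilde y,\tilde s)$, *mlBroker* proceeds as follows [1, Algorithms 2 and 3].

1. For each resource $k$, round $\tilde y$ pairwise across the jobs in each DC, with weights $n_{i,k}$. Separately, round $\tilde y$ pairwise across the DCs of each job, with equal weights. Let $y$ be the coordinatewise maximum of these $K+1$ results.
2. Place each job's PS in a DC drawn from the distribution $\tilde s$.
3. Choose a cheapest $q$ satisfying (1a), and set $g^{rr'}=y^rs^{r'}$. Take the smallest feasible binary $v$ and $z$. Set $x_k^r=F_k^r(h_k^r)$, with $u$ selecting the lower of the two lines.

**Lemma 2.** *With trimming, the output satisfies (1a)–(1f), and each job receives $N=\sum_ry^r\le2(1+\lambda)\varpi$ workers.*

*Proof.* No rounding takes a coordinate above its ceiling, and the equal-weight rounding does not decrease a job's total. Lemma 1 therefore gives $y^r\le\varpi$ and $\varpi\le N\le2\varpi+R$.

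Since $PN\ge\sum_rD^r$, a suitable $q$ exists. The other constraints hold by construction and (A4). Finally, $D^r\le P\varpi$ implies $\lambda\varpi\ge R+1$, so $2\varpi+R\le2(1+\lambda)\varpi$. □

### 5.2 Analysis of the Complete Algorithm

**Theorem 1.** *Assume (A1)–(A4), and break ties by trimming. Then mlBroker runs in polynomial time per slot. For every outcome of its random choices, its cost is at most $r^*\cdot\mathrm{OPT}$, where*

$$r^*=\frac{\varrho_1+2K\varrho_2+\tfrac12R\varrho_3+2\Delta\varrho_4}{\beta}.$$

*If, in addition, the unit of money is such that*

$$\beta\ \ge\ \max\big\{K,\ R/6,\ \min\{\Delta,\gamma\}\big\}, \tag{3}$$

*then*

$$r^*\le3r_2<\big(2+(1+\epsilon)\ln(1+\tfrac1\epsilon)\big)(\varrho_1+\varrho_2+\varrho_3+\varrho_4).$$

*Proof.* Each slot requires one convex program, one linear program, $O(|I_t|R^2)$ operations for trimming and $O(K|I_t|R)$ pairwise steps. The running time is therefore polynomial.

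**Step 1: the optimum.** In any feasible solution one of $u^1_{k,r},u^2_{k,r}$ is zero, so (1e) gives $x_k^r\ge b_k^rh_k^r$. By (1a) and integrality, each job has at least $\varpi$ workers. Keeping only the workers' rent in an optimal solution, we get

$$\mathrm{OPT}\ \ge\ \sum_{t,i,r}y_i^r(t)\sum_kb_k^rn_{i,k}\ \ge\ \beta W. \tag{4}$$

**Step 2: the algorithm.** Let $p\in\{a,b+e\}$ attain the minimum in $\varrho_2$. By (A3), every load is either 0 or at least 1, so $F_k^r(h_k^r)\le p_k^rh_k^r$. We may thus charge rent to individual jobs at the linear prices $p$. For one job in one slot, Lemma 2 gives

$$\begin{aligned}
\text{transfer}&\le\Delta\textstyle\sum_rD^r&&\le\varrho_1\cdot P\varpi,\\
\text{rent}&\le\textstyle\sum_k(\max_rp_k^r)(n_kN+m_k)&&\le2K\varrho_2\cdot P\varpi,\\
\text{deployment}&\le Rc&&\le\tfrac12R\varrho_3\cdot P\varpi,\\
\text{communication}&\le\Delta BN&&\le2\Delta\varrho_4\cdot P\varpi.
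\end{aligned}$$

Summing over jobs and slots bounds the total cost by $r^*\beta W$. By (4), this is at most $r^*\cdot\mathrm{OPT}$.

**Step 3: the printed formula.** Assume (3), so that $\beta\ge K\ge1$. Since $\Delta\varrho_4=\gamma\varrho_1$, the term $2\Delta\varrho_4/\beta$ is at most $2\varrho_4$ when $\Delta\le\beta$, and at most $2\varrho_1$ when $\gamma\le\beta$. Hence

$$r^*\le\varrho_1+2\varrho_2+3\varrho_3+2\max\{\varrho_1,\varrho_4\}\le3r_2.$$

Finally, $\ln(1+1/\epsilon)>1/(1+\epsilon)$ gives $r_1>3$. □

**Remark.** Condition (3) excludes no instance. Changing the unit of money multiplies $a,b,e,c,d$, $M$ and the variables $x$ by a common factor $\theta>0$. The offline objective and (2) are both multiplied by $\theta$, so their optimal placements and the true cost ratio are unchanged. The parameter $\beta$ becomes $\theta\beta$, while $K,R,\gamma$ stay fixed. Any $\theta\ge\max\{K,R,\gamma\}/\beta$ therefore gives (3).

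This change also multiplies $\varrho_1,\varrho_2,\varrho_3$ by $\theta$. So the theorem does not certify the value of $r_1r_2$ computed in a unit that violates (3). In such a unit one should use $r^*$, which does not depend on $\theta$.

## 6 Performance on Worst-case Instances

This section is not needed for Theorem 1. It shows why the statement of [1] has to be changed. All the instances satisfy (A1)–(A4).

### 6.1 The Unit of Money

**Proposition 1.** *For every $\epsilon>0$ there are instances with $r_1r_2=20/21$ and arbitrarily large OPT. Hence no algorithm achieves the printed ratio on all instances, even with an additive constant.*

*Proof.* Take $R=2$, $K=1$ and any number of identical jobs active in all slots. Set $P=n=m=l=1$ and $D^r(t)=3$. Let $a=c=d^{12}=d^{21}=B=\theta$ and $b=\theta/2$. Then $\lambda=1$, $\varpi=6$ and

$$r_2=2\theta+\tfrac{13}6\theta+\tfrac12\theta+2\theta=\tfrac{20}3\theta .$$

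Choose $\theta=1/(7r_1)$. By (4), $\mathrm{OPT}\ge3\theta T$, which grows without bound. □

The dependence on the unit enters at steps such as (16d) and (17e) of [1]. They bound provisioned capacity, an amount of data, by the fractional objective, an amount of money. Inequality (4) is a valid replacement, with $\beta$ as the conversion factor.

### 6.2 The Choice Among Optima

**Proposition 2.** *If arbitrary optima of (2) may be returned, the cost ratio of mlBroker is unbounded on instances that satisfy (3) and have $r_2=15$.*

*Proof.* Take one job and $R=K=1$. Set $P=n=m=l=B=c=b=1$ and $a=2$. For an integer $L\ge2$, let $T=L$, $D(1)=L$, and $D(t)=1$ for $t\ge2$. Let $U=L+1$ and $M=4(L+1)$. Then $\beta=1$, condition (3) holds, $\lambda=2$, and $r_2=0+8+4+3$.

In every slot, the point with $y=g=L$, $q=D(t)$, $s=v=1$, $u^1=u^2=\frac12$ and $x=0$ is feasible and has $C_1=C_2=C_4=0$. It is optimal in slot 1, where $v\ge1$ is forced and the regularizer is increasing. It is optimal afterwards because the regularizer is smallest at $v=\hat v=1$.

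Rounding keeps all $L$ workers, so the total rent is $L(L+2)$. Using only the required workers costs $1+(L+2)+3(L-1)=4L$. The ratio exceeds $L/4$. □

### 6.3 Tightness

Fix integers $K\ge1$ and $R\ge3$, and put $\varpi=R(R+1)$. Choose positive $\beta,\Delta,B,c,A$ with $c\le\beta\varpi$ and $A\ge\beta/K$. The *hub instance* has one job and one slot, and DC 1 is the hub. Its data are:

- $P=1$, $D^r=R+1$ and $n_k=m_k=l_k^r=1$;
- $b_k^1=\beta/K$, $b_k^r=A$ for $r>1$, and $a=2b$;
- link cost $\min\{\beta,\Delta\}$ to or from the hub, and $\Delta$ between any two other DCs;
- $U=\varpi+1$ and $M=4A(\varpi+1)$.

**Proposition 3.** *On the hub instance, with (2) solved exactly and with or without trimming, mlBroker satisfies*

$$\frac{\mathbb E[\mathrm{cost}]}{\mathrm{OPT}}\ \ge\ \frac{K\varrho_2+R\varrho_3+\Delta\varrho_4}{36\beta}. \tag{5}$$

*For $B\ge1$ this is at least $r^*/108$. Moreover, the ratio $r_1r_2$ fails if any of the three terms of the maximum in (3) is deleted.*

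*Proof.* Here $\lambda=1$, $\varrho_1=2\Delta$, $4A\le\varrho_2\le5A$, $\varrho_3=3c/\varpi$ and $\varrho_4=2B$. Placing everything at the hub shows that

$$\mathrm{OPT}\le\beta\varpi+\beta(\varpi+2)+c\le4\beta\varpi .$$

Every feasible point of (2) has $\sum_rUv^r\ge\varpi+1$. Since $\hat v=0$, the regularizer is symmetric, strictly increasing and strictly convex. Its unique minimizer under this inequality has $Uv^r=R+1+1/R$ for all $r$.

This minimizer is attained with $C_1=C_2=C_4=0$ by taking $y^r=R+1$, $s^r=1/R$, diagonal $q$ and $g$, $u^1=u^2=\frac12$ and $x=0$. So every optimum has this $v$ and moves no data. Then (1a) gives $y^r\ge R+1$, and (1b) and (1d) force $y^r=R+1$ and $s^r=1/R$.

Thus *mlBroker* places $R+1$ workers in every DC and places the PS uniformly at random. Its expected cost is at least

$$KA(R-1)(R+1)+Rc+\frac{R-1}{R}(R-2)(R+1)\Delta B\ \ge\ \frac\varpi9\,(K\varrho_2+R\varrho_3+\Delta\varrho_4).$$

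This proves (5). If $B\ge1$, then $\varrho_1\le\Delta\varrho_4$, so the right side of (5) is at least $r^*/108$.

For the last claim, take $\beta=A=1$, $c=\varpi$ and $\Delta=B=\tau\ge1$. Then $r_2\le12\tau$, while the right side of (5) is at least $(4K+3R+2\tau^2)/36$. Start from $(K,R,\tau)=(1,3,1)$, where (3) holds, and let one of the three coordinates grow. Only the corresponding term of (3) exceeds $\beta$, and the cost ratio eventually exceeds $r_1r_2$. □

## 7 Concluding Remarks

The main theorem of [1] is false as printed. Under (A1)–(A4), it becomes true once ties are broken by trimming and the unit of money satisfies (3). It then follows from a count of workers and four one-line cost estimates. We neither use nor establish the separate fractional and rounding guarantees in [1, Theorems 3 and 4].

The proof of Theorem 1 applies to any feasible placement rule that uses at most $2(1+\lambda)\varpi$ workers per job, including the rule that keeps everything in one fixed DC. A guarantee that explains the empirical advantage of *mlBroker* reported in [1] would therefore need finer parameters than the $\varrho_j$.
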